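# RELATIVE ERROR OF AN EXTRAPOLATED REGENERATIVE BLOCK-BOOTSTRAP FOR MARKOV CHAINS WITH A KNOWN SMALL SET

Claude

*Autonomous unpublished manuscript*

*Key words:* Bootstrap, Harris chains, Nummelin splitting, self-normalization, moderate deviations, Richardson extrapolation.

## 1 Introduction

Building on Datta & McCormick (1993), Bertail & Clémençon (2006) showed that resampling the cycles of a Markov chain between visits to a known atom approximates the law of the studentized mean with uniform error $O_P(n^{-1})$, as in the i.i.d. case. Without an atom, cycles are provided by the extension of Nummelin (1978), whose construction requires the unknown transition density. The *Approximate Regenerative Block Bootstrap* (ARBB) uses an estimate instead. When this estimate is computed from the first $m$ observations (the *pilot*) and converges at rate $\alpha_m$, Theorem 3.1 of Bertail & Clémençon (2004) states the uniform error $O_P(n^{-1/2}\alpha_m\vee n^{-3/2}m)$. It assumes more than eight block moments, a Cramér condition and a bounded density condition, and gives $n^{-5/6}\log n$ for a nearly parametric $\alpha_m$. By comparison, the moving block bootstrap reaches about $n^{-3/4}$ (Götze & Künsch (1996)), and simulation from a fitted kernel reaches $n^{-1+\epsilon}$ for geometrically mixing chains with very smooth densities (Horowitz (2003)). Choi & Ciołek (2025) treat suprema of empirical processes, at slower rates.

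Uniform bounds say nothing about a tail probability smaller than the bound. For i.i.d. data under strong tail conditions, the bootstrap also has a small *relative* error at deviations $x=o(n^{1/3})$ (Hall (1990), Jing, Feuerverger & Robinson (1994)). With six moments, Liu & Shao (2014) reach $x=o(n^{1/4})$ by a regularized bootstrap. For dependent data, Jing (1997) studied the tails of the block bootstrap. Normal approximations of self-normalized tails are given by Chen, Shao, Wu & Xu (2016), Gao, Shao & Shi (2022) and the preprints [23], [24]. Their benchmark is the relative error $(1+x)^3n^{-1/2}$, for $x$ up to order $n^{1/6}$, of Jing, Shao & Wang (2003).

We construct a variant of the ARBB which estimates both tails of a self-normalized mean with relative error
$$O_P\big((1+x)^3/n\big),\qquad\text{uniformly in }0\le x\le n^{1/3}.$$
In particular its uniform error is $O_P(n^{-1})$, with no logarithmic factor. We assume a known one-step minorization, six block moments, the Cramér condition of Bertail & Clémençon (2004), and a pilot converging at a known polynomial rate, however slow. Exponential moments, geometric mixing and the bounded density condition are not needed. We also show that, in the minimax sense, no estimator improves this order at any point of the range. To our knowledge neither upper bound was available for chains without an atom.

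The procedure and its target differ from those of Bertail & Clémençon (2004). The number of blocks is set by the pilot. The standardization is centred at the true mean and contains a lag-one correction, for a reason given in § 2.2. The law being estimated is conditional on the pilot, which the resampling holds fixed.

Several tools are borrowed. Resampling disjoint runs goes back to Carlstein (1986), and rescaling the bootstrap statistic to Hall & Horowitz (1996). Extrapolation of resampling distributions appears in Bickel & Yahav (1988) and Bertail & Politis (2001). Covariance corrections are also truncated in [24]. The proof uses the linearization and change of measure of Shao (1999) and Jing, Shao & Wang (2003), and the spectral method of Nagaev (1957).

Section 2 describes the algorithm. Section 3 states and proves the results. Section 4 comments on the tuning parameters.

## 2 Approximate splitting and the extrapolated ARBB

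### 2.1 Setting and notation

Let $X$ be a positive Harris recurrent chain on a countably generated space. It has transition density $p(x,y)$ with respect to a $\sigma$-finite measure $\lambda$, stationary law $\mu$, and an arbitrary initial law $\nu$. We observe $X_1,\dots,X_{n+1}$, and the parameter is $\mu(f)$ for a real function $f$. We assume

$\mathcal H_0$: A set $S$ with $\mu(S)>0$, a number $\delta>0$ and a probability $\Phi=\phi\cdot\lambda$ are known, such that $\phi=0$ off $S$, $\inf_S\phi>0$, and $p(x,y)\ge\delta\phi(y)$ on $S\times S$.

Write $\tau_S=\inf\{i\ge1:X_i\in S\}$ and $\bar f=f-\mu(f)$. Let $\psi$ be the standard normal density and $\Psi(x)=\int_x^\infty\psi$.

### 2.2 Cutting the trajectory

From $X_1,\dots,X_m$, compute the frequency $\hat\mu_m(S)$ of visits to $S$ and an estimate $p_m$ of $p$ with $p_m(x,y)\ge\delta\phi(y)$ on $S\times S$. Let $P^m=P_\nu(\cdot\mid X_1,\dots,X_m)$.

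Given $X$, declare independently each time $i>m$ with $(X_i,X_{i+1})\in S\times S$ to be a *cut*, with probability $\delta\phi(X_{i+1})/p_m(X_i,X_{i+1})$. Let $\hat\tau_0<\hat\tau_1<\cdots$ be the cuts. The *pseudo-blocks* are $\hat{\mathcal B}_j=(X_{\hat\tau_{j-1}+1},\dots,X_{\hat\tau_j})$, $j\ge1$. With $p$ in place of $p_m$ they would be Nummelin's i.i.d. blocks, which we call the *true blocks*.

Pseudo-blocks cannot be treated as independent. Take the $X_i$ i.i.d. uniform on $S=[-1,1]$, $f(x)=x$, $\delta=\phi=1/2$, and $1/p_m(x,y)=2(1+\varepsilon xy)$. Per unit of time, the sum of the squared block sums converges to
$$\frac13+2\sum_{h\ge1}E\Big(X_0X_h\prod_{i=1}^h\frac{1-\varepsilon X_{i-1}X_i}{2}\Big)=\frac13\cdot\frac{6-\varepsilon}{6+\varepsilon},$$
whereas the asymptotic variance is $1/3$. The usual standardization can thus have a bias as large as the error of the pilot.

To remove this bias, fix an integer $r\ge3$ and form the *groups* $\mathcal G_i=(\hat{\mathcal B}_{ir+1},\dots,\hat{\mathcal B}_{ir+r})$, $i\ge1$. The first $r$ pseudo-blocks are left out. Let $L_i$ be the number of observations in $\mathcal G_i$ and $F_i$ the sum of $f$ over them. Put $\eta=n^{-1/(4r)}$, and let $N$ be the largest multiple of $2^{r+1}$ not exceeding $(1-\eta)\,n\,\delta\,\hat\mu_m(S)/r$. The first $N$ groups are observed on the event $\mathcal D=\{\hat\tau_{(N+1)r}\le n\}$.

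### 2.3 The statistic and the resampling algorithm

Let $\chi(y)=(y\wedge N^{1/4})\vee(-N^{1/4})$. For real numbers $Z_1,\dots,Z_N$, set
$$U=\sum_{i=1}^NZ_i,\qquad V=\sum_{i=1}^NZ_i^2,\qquad Q=V+2\sum_{i=1}^{N-1}\chi(Z_iZ_{i+1}).\tag{1}$$
Taking $Z_i=F_i-\mu(f)L_i$, define the *self-normalized mean* by $T=U/\sqrt Q$ on $\mathcal D\cap\{Q>V/2\}$, and $T=0$ elsewhere. Note that $U=(\hat\mu-\mu(f))\sum L_i$, where $\hat\mu=\sum F_i/\sum L_i$ is the sample mean over the $N$ groups. We wish to estimate
$$G^\pm(x)=P^m(\pm T>x),\qquad x\ge0.$$

Let $\mathcal L=\{4,8,\dots,2^{r+1}\}$. The algorithm is as follows.

1. Compute $\hat Z_i=F_i-\hat\mu L_i$, $i\le N$. For each $\ell\in\mathcal L$, divide this sequence into $N/\ell$ disjoint *runs* of $\ell$ consecutive terms.

2. Draw $N/\ell$ runs with replacement, concatenate them, and compute $U^*,V^*,Q^*$ by (1). Put
$$T_\ell^*=\Big(\frac{E^*Q^*}{\operatorname{Var}^*U^*}\Big)^{1/2}\frac{U^*}{\sqrt{Q^*}}\quad\text{if }Q^*>V^*/2,\qquad T^*_\ell=0\quad\text{otherwise}.$$

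3. Combine the $r$ bootstrap tails:
$$\hat G^\pm(x)=\prod_{\ell\in\mathcal L}P^*(\pm T^*_\ell>x)^{w_\ell},\qquad w_\ell=\prod_{j\in\mathcal L\setminus\{\ell\}}\frac{\ell}{\ell-j}.$$

If $\mathcal D$ fails or an expression is undefined, set $\hat G^\pm(x)=\Psi(x)$. The $w_\ell$ are the Lagrange weights at $0$ for the nodes $1/\ell$, so that
$$\sum_\ell w_\ell=1,\qquad\sum_\ell w_\ell\,\ell^{-j}=0\quad(1\le j<r).\tag{2}$$
The distribution function of $T$ is estimated by $\hat H(x)=1-\hat G^+(x)$ on $[0,n^{1/3}]$ and $\hat H(x)=\hat G^-(-x)$ on $[-n^{1/3},0)$. We set $\hat H=0$ to the left of these intervals and $\hat H=1$ to the right.

## 3 Relative accuracy for the self-normalized mean

### 3.1 Assumptions and results

We use three further assumptions.

$\mathcal H_1$: $\ \sup_{x\in S}E_x\big(\sum_{i=1}^{\tau_S}(1+|f(X_i)|)\big)^6<\infty$.

$\mathcal H_2$: $\ \limsup_{t\to\infty}\sup_{x\in S}\big|E_x\exp\big(\mathrm it\sum_{i=1}^{\tau_S}\bar f(X_i)\big)\big|<1$.

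$\mathcal H_3$: $\ n^{1/r}\le m\le n^{1-1/r}$ and $\sup_{S\times S}|p_m-p|=O_{P_\nu}(n^{-1/r})$.

Here $\mathcal H_1$ combines the two moment conditions of Bertail & Clémençon (2004), with $k=6$ in place of $k>8$, and $\mathcal H_2$ is their Cramér condition. If $m=\lfloor n^a\rfloor$ with $0<a<1$ and $p_m$ converges uniformly at any polynomial rate, then $\mathcal H_3$ holds for all large $r$.

**Theorem 3.1** *Under $\mathcal H_0$–$\mathcal H_3$, for each choice of sign,*
$$\sup_{0\le x\le n^{1/3}}\frac1{(1+x)^3}\left|\frac{\hat G^\pm(x)}{G^\pm(x)}-1\right|=O_{P_\nu}(n^{-1}),\tag{3}$$
*and*
$$\sup_{x\in\mathbb R}|\hat H(x)-P^m(T\le x)|=O_{P_\nu}(n^{-1}).\tag{4}$$
*Moreover $P_\nu(\mathcal D)\to1$, and the fraction $n^{-1}\sum_{i\le N}L_i$ of the sample used by $\hat\mu$ tends to one in probability.*

For the lower bound, let $P_\vartheta$, $0\le\vartheta\le1/2$, make the $X_i$ i.i.d. with density $\frac12+\frac\vartheta4(5y^3-3y)$ on $S=[-1,1]$. Take $f(y)=y$, $\delta=\phi=1/2$, $p_m\equiv1/2$, and $m$ as in $\mathcal H_3$. Then $\mathcal H_0$–$\mathcal H_2$ hold uniformly in $\vartheta$, and $\mathcal H_3$ holds when $\vartheta=O(n^{-1/2})$. Let $G^+_\vartheta$ be the upper tail of $T$ under $P_\vartheta$.

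**Theorem 3.2** *For every $D>0$ there is $K>0$ such that, for all $x_n\in[0,n^{1/3}]$ and all estimators $\tilde G_n\ge0$ based on the data and the cuts,*
$$\liminf_{n\to\infty}\ \max_{\vartheta\in\{0,K/\sqrt n\}}P_\vartheta\left(\Big|\log\frac{\tilde G_n}{G^+_\vartheta(x_n)}\Big|\ge D\,\frac{(1+x_n)^3}{n}\right)>0 .$$

In particular, no estimator is uniformly ratio-consistent when $x_n\asymp n^{1/3}$.

The proofs rest on one tail expansion (§ 3.3), which applies both to the data and to the resamples. It involves only finitely many cumulants. Resampling runs of length $\ell$ perturbs these by a small multiple of $1/\ell$, and (2) removes the effect of this perturbation.

### 3.2 Weakly coupled sequences

Call $(\xi_1,\dots,\xi_d)$ *$\varepsilon$-coupled with base $\pi$* if its density with respect to the product probability $\pi^{\otimes d}$ is proportional to $\prod_{j<d}k_j(\xi_j,\xi_{j+1})$, where $|k_j-1|\le\varepsilon$. A *local sum* is a variable $H=\sum_{j\le d}H_j$ in which $H_j$ depends on $(\xi_j,\xi_{j+1})$ only. Put $[H]_e=\max_j\|H_j\|_{L^e}$.

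**Lemma 3.3** *There are absolute constants $\varepsilon_0,C>0$ such that the following hold for $\varepsilon\le\varepsilon_0$.*

*(a) The sequence is Markov. Its marginal and transition densities with respect to $\pi$ lie within $C\varepsilon$ of $1$.*

*(b) If $Y$ depends on $(\xi_i)_{i\le j}$ and $Y'$ on $(\xi_i)_{i\ge j+g}$, with $g\ge1$, then $|\operatorname{Cov}(Y,Y')|\le(C\varepsilon)^gE|Y|\,E|Y'|$.*

*(c) For $q\le6$ local sums and exponents with $\sum_a1/e_a\le1$,*
$$|\operatorname{cum}(H^1,\dots,H^q)|\le Cd\prod_a[H^a]_{e_a}.$$

**Proof:** Let $h_d=1$ and $h_j(\xi)=\int k_j(\xi,\xi')h_{j+1}(\xi')\pi(d\xi')$. Each $h_j$ lies within a factor $1\pm\varepsilon$ of a constant. The initial density is $h_1/\pi(h_1)$ and the transition densities are $k_j(\xi,\xi')h_{j+1}(\xi')/h_j(\xi)$. This gives (a).

By (a), the oscillation of $E(Y'\mid\xi_{j+g-1})$ is at most $C\varepsilon E|Y'|$. Each further backward step multiplies the oscillation by at most $C\varepsilon$. This gives (b).

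For (c), expand by multilinearity and consider a term whose ordered indices have largest gap $g$. There are at most $Cd(1+g)^5$ such terms. If $g\le1$, use Hölder's inequality. If $g\ge2$, the term would vanish if the variables on the two sides of the gap were independent. Writing it as a polynomial in moments, (b) and Hölder's inequality bound it by $C(C\varepsilon)^{g-1}\prod_a[H^a]_{e_a}$. Now sum over $g$. ■

### 3.3 A tail expansion

Let $(\xi_1,\dots,\xi_d)$ be $\varepsilon$-coupled with base $\pi$ and a single kernel $k_j=k$. Suppose that each $\xi$ carries a vector of $\mathbb R^\ell$, with Euclidean norm $|\xi|$ and coordinate sum $z(\xi)$. Concatenating these vectors gives $Z_1,\dots,Z_N$, where $N=d\ell$. Define $U,V,Q$ by (1). For a constant $M\ge1$, assume

(A1) $\varepsilon\le MN^{-1/M}$;

(A2) $\pi(|\xi|^6)\le M$, $\ EU=0$ and $EQ\ge\frac34EV$;

(A3) $|\pi(e^{\mathrm itz})|\le1-1/M$ for $1\le|t|\le\sqrt N/M$.

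Let $N\kappa_{ij}$ be the joint cumulant of $i$ copies of $U$ and $j$ copies of $Q$. Its *weight* is $i+2j$. Let $\kappa$ be the vector of the $\kappa_{ij}$ of weights $2$ to $5$. Put
$$\sigma^2=\kappa_{20},\quad\omega^2=\kappa_{01},\quad\bar\kappa_{ij}=\kappa_{ij}/(\sigma^i\omega^{2j}),\quad\gamma=\bar\kappa_{30},\quad\gamma'=\bar\kappa_{11},$$
$$\mathcal A_x=\{Q>V/2,\ U/\sigma>x\sqrt Q/\omega\}.$$

**Proposition 3.4** *There are universal polynomials $\gamma_4$ and $\gamma_5$, in the $\bar\kappa_{ij}$ of weight at most $4$ and $5$ respectively, with the following property. Under (A1)–(A3), for $N\ge N_0$ and $0\le x\le MN^{1/3}$,*
$$\log P(\mathcal A_x)=\log\Psi(x)+\mathcal C_N(x,\kappa)+O\big((1+x)^3/N\big),\tag{5}$$
*where*
$$\mathcal C_N(x,\kappa)=\frac{\psi(x)}{\Psi(x)}\,\frac{\gamma(x^2-1)-3\gamma'x^2}{6\sqrt N}+\gamma_4\frac{x^4}{N}+\gamma_5\frac{x^5}{N^{3/2}}.$$
*For any function $L$ with $\pi(L^4)\le M$, (5) remains true when $\mathcal A_x$ is intersected with*
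$$\mathcal R=\Big\{\sum_j\big(L(\xi_j)-EL(\xi_j)\big)\le N^{6/7}\Big\}.$$
*The vector $\kappa$ is bounded and $\sigma,\omega$ are bounded away from zero. These bounds, $N_0$ and the constant in (5) depend only on $M$ and $\ell$.*

**Proof:** All constants depend only on $M$ and $\ell$, and $N$ is large. Lemma 3.3(c) bounds $\kappa$. By (A3), $\operatorname{Var}_\pi z\ge1-|\pi(e^{\mathrm iz})|^2\ge1/M$. By Lemma 3.3, $\operatorname{Var}U=d\operatorname{Var}_\pi z+o(N)$ and $EV\asymp N$. Hence $\sigma,\omega\asymp1$. Put
$$A=U/\sigma,\qquad B=Q/\omega^2,\qquad u=x/\sqrt N.$$
We shall use repeatedly that $u\le MN^{-1/6}$, $Nu^4\le Cx$ and $Nu^6\le Cx^3/N\le C$.

*Step 1: large values of $V$.* We show that, for a large constant $K$,
$$P(\mathcal A_x,\ V>KN)\le CN^{-1}e^{-x^2}.\tag{6}$$
First, $P(\max_j|\xi_j|^2>N)\le CN^{-2}$. The sum $\sum_j|\xi_j|^2I\{|\xi_j|^2\le N\}$ has mean $O(N)$ and, by Lemma 3.3(c), fourth central moment $O(N^2)$. Hence $P(V>KN)\le CN^{-2}$.

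For $x>0$, let $J=\#\{i:u|Z_i|>1\}$ and $Y=\sum_iuZ_iI\{u|Z_i|\le1\}$. For fixed $a>0$, Lemma 3.3(a) gives
$$Ee^{aJ}\le(1+2e^{a\ell}Mu^6)^d\le C_a .$$
Since $EU=0$, we have $|EY|\le u^2EV\le Cx^2$. Tilting by $e^{tY}$, $0\le t\le1$, multiplies $\pi$ by a bounded factor and leaves $k$ unchanged. The tilted variance of $Y$ is therefore at most $CNu^2=Cx^2$, and so $Ee^Y\le e^{Cx^2}$.

On $\mathcal A_x$ we have $cx\sqrt V<U\le Y/u+\sqrt{JV}$. If also $V>KN$, then $J\ge c^2x^2/4$ or $Y\ge c\sqrt Kx^2/2$. For $a$ and $K$ large, these events have probability at most $Ce^{-2x^2}$. The geometric mean of this bound and $CN^{-2}$ gives (6).

*Step 2: linearization and change of measure.* Set
$$\beta=1+\gamma'u/2,\quad B_0=N\beta^2,\quad b=u/\beta,\quad s=u+(\gamma'-\gamma/2)u^2,\quad v=sb/2,$$
$$\Gamma=B-B_0,\qquad W=A-\tfrac b2(B+B_0),\qquad\Delta=\tfrac b2\big(\sqrt B-\sqrt{B_0}\big)^2.$$
Since $b\sqrt{B_0}=x$, we have $\mathcal A_x=\{Q>V/2,\ W>-\Delta\}$. On $\mathcal A_x\cap\{V\le KN\}$ we have $0<B\le3KN/\omega^2$. On this event, for a constant $\theta\in(0,1)$,
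$$s\Delta\le\theta v\Gamma\ \text{ if }\Gamma\ge0,\qquad s\Delta\le v|\Gamma|\ \text{ if }\Gamma<0,\qquad\Delta\le Cu\Gamma^2/N.\tag{7}$$

For $0\le t\le1$ and $(1-\theta)v/2\le v'\le3v$, let $P_{t,v'}$ have density proportional to $\exp(tsA-t^2v'B)$ with respect to $P$. Then $\tilde P=P_{1,v}$ has density $e^{sW}/Ee^{sW}$.

Let $q(\xi)$ be the part of $Q$ that involves $\xi$ alone, so that $|q|\le3|\xi|^2$ and $q\ge|\xi|^2-2\ell N^{1/4}$. Since $u^2N^{1/4}=o(1)$, the weight $\varpi=\exp(tsz/\sigma-t^2v'q/\omega^2)$ satisfies
$$\varpi\le C\exp(-ct^2u^2|\xi|^2),\qquad|\varpi-1|\le Cu|\xi|.\tag{8}$$
The terms of $Q$ that link two consecutive $\xi_j$ multiply $k$ by $1+O(u^2N^{1/4})$. Hence, under $P_{t,v'}$, the sequence is $o(1)$-coupled with base $\varpi\pi/\pi(\varpi)$. By (8), under this law,
$$[A]_6+[B]_3+tu[B]_6\le C.\tag{9}$$

Let $\Lambda_{ij}(t)$ be the joint cumulant under $P_{t,v'}$ of $i$ copies of $A$ and $j$ copies of $B$, and let $\Lambda_{00}(t)=\log E\exp(tsA-t^2v'B)$. The $e$-th derivative of $\Lambda_{ij}$ is a fixed linear combination of cumulants with $e_1$ further entries $sA-2tv'B$ and $e_2$ further entries $-2v'B$, where $e_1+2e_2=e$. Apply Lemma 3.3(c), with exponent $6$ for $A$ and $sA-2tv'B$, and exponent $3$ for $B$. By (9),
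$$|\Lambda_{ij}^{(e)}(t)|\le CNu^e\qquad(1\le i+2j+e\le6).$$
These derivatives are continuous at $t=0$ by dominated convergence: for fixed $N$ and $x$, the integrands involved are bounded by a multiple of $(1+V)^3$. With $\bar\kappa_{00}=\bar\kappa_{10}=0$, Taylor's formula gives
$$\Lambda_{ij}(1)=N\sum_{i'+2j'<e}\bar\kappa_{i+i',j+j'}\frac{s^{i'}(-v')^{j'}}{i'!\,j'!}+O(Nu^e).$$

In particular $E_{1,v'}B=N(1+\gamma'u)+O(Nu^2)$ and $\tilde EA=Nu\beta+O(Nu^3)$. Substituting the values of $s,v,b$ and $B_0$, we obtain
$$E_{1,v'}\Gamma=O(Nu^2),\qquad E_{1,v'}\Gamma^2\le CN(1+x),\tag{10}$$
$$\tilde EW=O(Nu^3),\quad\varsigma^2:=\widetilde{\operatorname{Var}}\,W=N\{1+(\gamma-\gamma')u+O(u^2)\},\quad\widetilde{\operatorname{cum}}_3W=N\{\gamma+O(u)\},\tag{11}$$
$$\log Ee^{sW}=N\Big\{-\frac{u^2}2+\Big(\frac\gamma6-\frac{\gamma'}2\Big)u^3+\gamma_4u^4+\gamma_5u^5+O(u^6)\Big\}.\tag{12}$$
The last line is the expansion of $\Lambda_{00}(1)-vB_0$, for $v'=v$, in powers of $u$. It defines $\gamma_4$ and $\gamma_5$.

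*Step 3: an Edgeworth expansion under $\tilde P$.* With $\lambda_3=\varsigma^{-3}\,\widetilde{\operatorname{cum}}_3W$, we claim that
$$\sup_y\Big|\tilde P(W-\tilde EW\le\varsigma y)-\int_{-\infty}^y\big(\psi-\lambda_3\psi'''/6\big)\Big|\le C\,\frac{1+x}N.\tag{13}$$

Let $\tilde\pi$ and $\tilde k$ be the base and the kernel under $\tilde P$. Up to an additive constant, $W=y_0(\xi_1)+\sum_{j<d}y(\xi_j,\xi_{j+1})$. Here $y_0=z/\sigma-bq/(2\omega^2)$, and $y(\xi,\xi')$ is $y_0(\xi')$ minus $b/\omega^2$ times the $\chi$-term linking $\xi$ and $\xi'$. On the Banach space of measurable functions with norm $\sup|g(\xi)|/(1+|\xi|^2)$, define
$$\mathsf K_tg(\xi)=\int\tilde k(\xi,\xi')e^{\mathrm ity(\xi,\xi')}g(\xi')\,\tilde\pi(d\xi'),\qquad\mathsf R_tg(\xi)=\pi(e^{\mathrm itz/\sigma}g).$$
Up to a translation, $W$ has characteristic function $\varphi(t)=\tilde\pi(e^{\mathrm ity_0}\mathsf K_t^{d-1}1)/\tilde\pi(\mathsf K_0^{d-1}1)$.

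We have $|y|^4\le C(|\xi'|^4+u^4|\xi'|^8+u^4N^{1/2}|\xi|^2|\xi'|^2)$. By (8) and (A2), it follows that
$$\int(1+|y|^4)(1+|\xi'|^2)\,\tilde\pi(d\xi')\le C(1+|\xi|^2).$$
So $\mathsf K_t$ has four continuous derivatives in operator norm, bounded by $C$. The same holds for the functional $g\mapsto\tilde\pi(e^{\mathrm ity_0}g)$. Also, by (8),
$$\|\mathsf K_t-\mathsf R_t\|\le o(1)+Cu|t|,\qquad\|\mathsf R_t-\mathsf R_0\|\le C|t|.\tag{14}$$

The operator $\mathsf R_0$ is a rank-one projection. Its resolvent $\mathsf R_0/(\zeta-1)+(\mathrm{Id}-\mathsf R_0)/\zeta$ is bounded outside the open discs of radius $1/4$ about $0$ and $1$. By (14), for $|t|\le t_0$ with $t_0$ a small constant, the resolvent of $\mathsf K_t$ is close to it there and has four bounded derivatives in $t$. The spectral projection of $\mathsf K_t$ near $1$ thus has rank one. Cauchy's formula on the two circles gives
$$\tilde\pi(e^{\mathrm ity_0}\mathsf K_t^{d-1}1)=\rho_0(t)\rho_1(t)^{d-1}+\rho_2(t).$$
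Here $\rho_0,\rho_1$ lie within $1/4$ of $1$ and have four bounded derivatives, while $\rho_2$ and its first four derivatives are $O(4^{-d})$. Hence the first four derivatives of $\log\varphi$ are $O(N)$ on $[-t_0,t_0]$. Since $\varsigma^2\asymp N$, there is a constant $t_1>0$ such that, for $|t|\le t_1$,
$$\Big|\tilde Ee^{\mathrm it(W-\tilde EW)}-e^{-\varsigma^2t^2/2}\big(1+\lambda_3(\mathrm i\varsigma t)^3/6\big)\Big|\le C(Nt^4+N^2t^6)e^{-cNt^2}.$$

Now let $t_1\le|t|\le t_2:=c_0\sqrt N/(1+x)$, with $c_0$ small. Every characteristic function $g$ satisfies $1-|g(2t)|^2\le4(1-|g(t)|^2)$. With (A3), this gives $|\pi(e^{\mathrm itz/\sigma})|\le1-c$, where $c$ does not depend on $c_0$. Thus $\|\mathsf R_t^{j}\|\le1/4$ for a fixed $j$. As $u|t|\le c_0$, (14) gives $\|\mathsf K_t^j\|\le1/2$ when $c_0$ is small enough. Hence $|\varphi(t)|\le Ce^{-cN}$.

Esseen's smoothing inequality (Feller (1971), XVI.3) bounds the uniform distance between a distribution function $F$ and a smooth approximant $F_0$, with Fourier–Stieltjes transforms $\hat F,\hat F_0$, by
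$$C\int_{-t_2}^{t_2}|\hat F-\hat F_0|\,\frac{dt}{|t|}+\frac{C\sup|F_0'|}{t_2}.$$
On the scale of $W$ we have $\sup|F_0'|\le CN^{-1/2}$, and (13) follows.

The same argument applies to the analogous sum $W'$ built on a sequence with base $\tilde\pi$, kernel $\tilde k$ and any length $d'\in[d/3,d]$. Indeed, its variance is $d'\operatorname{Var}_\pi(z)/\sigma^2+o(N)\asymp N$ by (8) and Lemma 3.3. In particular,
$$W'\text{ falls in an interval of length }a\text{ with probability at most }C\Big(\frac a{\sqrt N}+\frac{1+x}N\Big).\tag{15}$$

*Step 4: the linear event.* We have $P(W>0)=Ee^{sW}\cdot\tilde E(e^{-sW};W>0)$. By (11),
$$h:=s\varsigma=x\{1+\gamma'u/2+O(u^2)\},\qquad a:=\tilde EW/\varsigma=O(x^3/N),\qquad\lambda_3=\gamma/\sqrt N+O(x/N).$$
Integrating (13) by parts gives
$$\tilde E(e^{-sW};W>0)=\int_0^\infty e^{-hy}\Big(\psi-\frac{\gamma\psi'''}{6\sqrt N}\Big)(y-a)\,dy+O\Big(\frac{1+x}N\Big).$$
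Put
$$I_0(h)=\int_0^\infty e^{-hy}\psi(y)\,dy=e^{h^2/2}\Psi(h)\asymp\frac1{1+h},$$
$$I_3(h)=-\int_0^\infty e^{-hy}\psi'''(y)\,dy=(h^2-1)\psi(0)-h^3I_0(h).$$
For bounded $a$ and $h\geq 0$, the probability density proportional to $e^{-hy}\psi(y-a)$ on $y>0$ has $j$-th moment $O((1+h)^{-j})$. Therefore the shift by $a$ changes the logarithm of the integral by $O(|a|)$. For the same reason $(\log I_0)''(h)=O((1+h)^{-2})$, and $I_3/I_0$ is bounded with bounded derivative. Since $(\log I_0)'(x)=x-\psi(x)/\Psi(x)$, we get
$$\log\tilde E(e^{-sW};W>0)=\log I_0(x)+\frac{\gamma'x^2}{2\sqrt N}\Big(x-\frac{\psi(x)}{\Psi(x)}\Big)+\frac\gamma{6\sqrt N}\Big((x^2-1)\frac{\psi(x)}{\Psi(x)}-x^3\Big)+O\Big(\frac{(1+x)^3}N\Big).$$
Adding (12), the terms in $x^3/\sqrt N$ cancel, and (5) holds for the event $\{W>0\}$. We also obtain
$$Ee^{sW}\le C(1+x)P(W>0),\qquad P(W>0)\ge ce^{-x^2}.\tag{16}$$

*Step 5: the lower bound.* Let $H$ be $Q-V/2$ or $\sum_jL(\xi_j)$. By Lemma 3.3(c),
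$$\frac d{dt}E_{t,v}H=\operatorname{Cov}_{t,v}(H,\,sA-2tvB)=O(Nu),$$
so $\tilde EH-EH=O(N^{5/6})$. As $E(Q-V/2)\ge cN$, Chebyshev's inequality gives $\tilde P(Q\le V/2)\le C/N$. The fourth moment bound gives $\tilde P(\mathcal R^c)\le CN^{2-24/7}\le C/N$. Since $e^{-sW}\le1$ on $\{W>0\}$, (16) yields
$$P(\mathcal A_x\cap\mathcal R)\ge P(W>0)\{1-C(1+x)/N\}.$$

*Step 6: the upper bound.* Let $\mathcal E=\mathcal A_x\cap\{W\le0,\ V\le KN\}$. By (6) and (16), it suffices to prove
$$\tilde E(e^{s\Delta};\mathcal E)\le C(1+x)^2/N,\tag{17}$$
since then $P(\mathcal A_x)\le P(W>0)\{1+C(1+x)^3/N\}$. If $x=0$, the event $\mathcal E$ is empty. Otherwise put $g=K_1\sqrt N/u$, with $K_1$ a large constant.

Consider first $|\Gamma|>g$. By (7), on $\mathcal E\cap\{|\Gamma|>g\}$,
$$e^{s\Delta}\le e^{-(1-\theta)vg/2}\,g^{-2}\,\Gamma^2\big(e^{(1+\theta)v\Gamma/2}+e^{-2v\Gamma}\big).$$
The last two exponentials are $e^{(v-v')\Gamma}$ at the two extreme values of $v'$. Integrating the first relation of (10) in $v'$ gives $\log\tilde Ee^{(v-v')\Gamma}=O(Nu^4)=O(x)$. The second relation then gives $\tilde E(\Gamma^2e^{(v-v')\Gamma})\le CN(1+x)e^{Cx}$. Since $vg\ge K_1x/4$, this part of (17) is at most $Cu^2$ when $K_1$ is large.

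On $\mathcal E\cap\{|\Gamma|\le g\}$, (7) shows that $s\Delta\le C$ and $|W|\le Cu\Gamma^2/N$. It remains to bound the $\tilde P$-probability of the latter inequality. Split the sequence after $d_1=\lfloor d/2\rfloor$ terms and write
$$B=B_1+B_2+\Theta,\qquad W=W_1+W_2-b\Theta/2.$$
Here $B_i,W_i$ depend on the $i$-th half only, and the linking term satisfies $|\Theta|\le C\min(N^{1/4},|\xi_{d_1}|^2+|\xi_{d_1+1}|^2)$. For $i=1,2$ put
$$D_i=1+x+|\xi_{d_1+i-1}|^2+(B_i-\tilde EB_i)^2/N .$$
Then $D_i$ depends on the $i$-th half only, and $\tilde ED_i\le C(1+x)$. By (10), $\Gamma^2/N\le C(D_1+D_2)$. So $|W|\le Cu\Gamma^2/N$ implies $|W_1+W_2|\le C'uD_i$ for $i=1$ or $i=2$.

Given the $i$-th half, the other half has density at most $2$ with respect to the law of a sequence with base $\tilde\pi$ and kernel $\tilde k$. By (15),
$$\tilde P\big(|W_1+W_2|\le C'uD_i\big)\le C\Big(\frac{u\,\tilde ED_i}{\sqrt N}+\frac{1+x}N\Big)\le C\frac{(1+x)^2}N .$$
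This proves (17). ■

### 3.4 Structure of the pseudo-blocks

Fix the pilot and put $\varepsilon=\sup_{S\times S}|p/p_m-1|$. By $\mathcal H_0$, $\varepsilon\le\sup_{S\times S}|p_m-p|/(\delta\inf_S\phi)$.

**Lemma 3.5** *Assume $\mathcal H_0$–$\mathcal H_2$ and let $\varepsilon$ be small enough. Under $P^m$ the pseudo-blocks form a homogeneous Markov chain, which has a stationary version $\bar P$. The following hold with constants independent of the pilot.*

*(a) Under $\bar P$, the pseudo-blocks, the groups, and the disjoint runs of $\ell$ groups are each $C\varepsilon$-coupled, with their marginal law as base. The $P^m$-law of $(\mathcal G_i)_{i\ge1}$ has density $1+O(\varepsilon^r)$ with respect to $\bar P$. Conditionally on $\hat\tau_r$, its density is at most $2$.*

*(b) $\bar E(|Z_1|+L_1)^6\le C$ and $E^m(\hat\tau_r-m)^2\le C(1+E_{X_m}\tau_S^2)$.*

*(c) $\bar EZ_1=0$ and $\bar EL_1=r(1+O(\varepsilon))/(\delta\mu(S))$.*

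*(d) $|\bar E\exp(\mathrm it(Z_1+\dots+Z_\ell))|\le1-c$ for $|t|\ge1$ and $1\le\ell\le2^{r+1}$.*

**Proof:** Condition on the path up to time $i$ and the cuts before $i$, with $X_i=x\in S$. The probability of a cut at $i$ with $X_{i+1}\in dy$ is
$$\delta\,\frac{p(x,y)}{p_m(x,y)}\,\Phi(dy).$$
So a cut has conditional probability between $\delta(1-\varepsilon)$ and $\delta(1+\varepsilon)$. Given a cut, $X_{i+1}$ has density $1+O(\varepsilon)$ with respect to $\Phi$, and the later evolution depends on $X_{i+1}$ only.

(a) It follows that the pseudo-blocks are Markov, with transition density $1+O(\varepsilon)$ with respect to the law of a pseudo-block started from $\Phi$. By Doeblin's condition there is an invariant law $\pi_0$, and the transition density $k$ with respect to $\pi_0$ satisfies $|k-1|\le C\varepsilon$. If $g$ is a probability density with respect to $\pi_0$, then
$$\int g(\xi)k(\xi,\xi')\pi_0(d\xi)-1=\int(g(\xi)-1)(k(\xi,\xi')-1)\pi_0(d\xi).$$
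Each step thus multiplies $\sup|g-1|$ by at most $C\varepsilon$. This proves (a).

(b) Start a pseudo-block at $y\in S$ and number the visits to $S$ from $0$. The $j$-th excursion, which ends at visit $j$, belongs to the block only if there is no cut at visits $0,\dots,j-2$. This event is determined by the time of visit $j-1$ and has probability at most $(1-\delta/2)^{j-1}$. By the strong Markov property, $\mathcal H_1$ and Minkowski's inequality, the block sum of $1+|f|$ has $L^6$ norm at most $|f(y)|+C$, and the block length has $L^6$ norm at most $C$. Finally $\delta\Phi(|f|^6)\le E_x|f(X_1)|^6<\infty$ for $x\in S$. Both claims follow.

(c) By the ergodic theorem, $\bar f(X_i)$ has long-run average $0$ and visits to $S$ have frequency $\mu(S)$. By the martingale law of large numbers, cuts have frequency $\delta\mu(S)(1+O(\varepsilon))$. Compare with the law of large numbers for the groups.

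(d) Let $Z^\circ$ be the sum of $\bar f$ over a true block started at $X_1\sim\Phi$. Let $\Xi$ be the sum of $\bar f$ from time $2$ to the first visit to $S$ after time $1$. Suppose that $|Ee^{\mathrm it_jZ^\circ}|\to1$ for some $t_j\to\infty$. Along a subsequence, $e^{\mathrm it_jZ^\circ}$ then converges in probability to a constant $\zeta$ of modulus one.

A true cut at time $1$ has probability $\delta$, independently of $X_1$. On this event $Z^\circ=\bar f(X_1)$, and $\Xi=\bar f(X_2)$ with $X_2\sim\Phi$. Hence $e^{\mathrm it_j\bar f}\to\zeta$ in $\Phi$-probability, and $e^{\mathrm it_j\Xi}\to\zeta$ in probability on this event. On its complement, the next visit to $S$ is a cut with conditional probability $\delta$, and then $Z^\circ=\bar f(X_1)+\Xi$. Hence $e^{\mathrm it_j\Xi}\to1$ in probability on the complement.

It follows that $Ee^{\mathrm iqt_j\Xi}\to1-\delta+\delta\zeta^q$ for every integer $q\ge1$. Since $\zeta^q$ can be made arbitrarily close to $1$, this contradicts $\mathcal H_2$. So $Z^\circ$ satisfies Cramér's condition, and $\sup_{|t|\ge1}|Ee^{\mathrm itZ^\circ}|<1$.

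Now generate true and approximate cuts from the same uniform variables. At each visit to $S$ they disagree with conditional probability at most $\delta\varepsilon$, and a true block contains $1/\delta$ visits on average. Together with (a), this shows that $r\ell$ consecutive stationary pseudo-blocks are within $C\varepsilon$, in total variation, of $r\ell$ independent true blocks. This proves (d). ■

### 3.5 Proof of Theorem 3.1

It suffices to treat the upper tail, since $f$ may be replaced by $-f$.

*Step 1: good pilots.* The true blocks are i.i.d. with finite second moments, and the first regeneration time is almost surely finite. Hence $\hat\mu_m(S)-\mu(S)=O_{P_\nu}(m^{-1/2})$. Kac's formula gives
$$\int E_x\tau_S^2\,\mu(dx)\le\int_SE_x\tau_S^3\,\mu(dx)<\infty.$$
The chain is aperiodic by $\mathcal H_0$, so the law of $X_m$ tends to $\mu$ in total variation (see Meyn & Tweedie (1996), Chapters 10, 13 and 17, for these facts). Therefore, with probability arbitrarily close to one when $M_0$ and $n$ are large,
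$$\varepsilon\le M_0n^{-1/r},\qquad|\hat\mu_m(S)-\mu(S)|\le M_0m^{-1/2},\qquad E_{X_m}\tau_S^2\le M_0 .$$
Fix such a pilot. All estimates below are uniform over these pilots. Note that $N\asymp n$ and $\varepsilon^r=O(1/n)$.

*Step 2: the true tail.* Two groups at distance $g\ge2$ are separated by $r(g-1)$ pseudo-blocks. Lemma 3.3(b), applied to the pseudo-blocks under $\bar P$, gives
$$\bar EZ_1Z_2=O(\varepsilon),\qquad\sum_{g\ge2}|\bar EZ_1Z_{1+g}|=O(\varepsilon^r),\qquad\bar E\big[(|Z_1|+L_1)^6(|Z_2|+L_2)^6\big]\le C.\tag{18}$$
The last bound implies $\bar E|Z_1Z_2-\chi(Z_1Z_2)|\le CN^{-5/4}$. With Lemma 3.5, this shows that the groups satisfy (A1)–(A3) with $\ell=1$, and that $\omega/\sigma=1+O(1/n)$. Let $\kappa$ be their cumulant vector.

By Lemma 3.5(c), $N\bar EL_1=(1-\eta+o(\eta))n$. Also $m+\sqrt n+N^{6/7}=o(\eta n)$. Taking $L$ to be the group length in the definition of $\mathcal R$, we get
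$$\mathcal D\supset\mathcal R\cap\{\hat\tau_r-m\le\sqrt n\}.$$
By Lemma 3.5(b), $P^m(\hat\tau_r-m>\sqrt n)\le C/n$. As $\sum L_i$ has variance $O(N)$ under $\bar P$, the last sentence of the theorem follows.

With $x'=x\omega/\sigma$, Lemma 3.5(a) now gives
$$(1-C/n)\,\bar P(\mathcal A_{x'}\cap\mathcal R)\le G^+(x)\le(1+C/n)\,\bar P(\mathcal A_{x'}).$$
The derivative of $\log\Psi+\mathcal C_N(\cdot,\kappa)$ is $O(1+x)$ on the range considered. So Proposition 3.4 yields
$$\log G^+(x)=\log\Psi(x)+\mathcal C_N(x,\kappa)+O\big((1+x)^3/n\big),\qquad0\le x\le n^{1/3}.\tag{19}$$

*Step 3: the bootstrap cumulants.* By Lemma 3.5(a), bounds in probability may be proved under $\bar P$. Let $\kappa^*(\ell)$ be the cumulant vector of the resample with run length $\ell$. Let $\kappa(\ell)$ be that of a concatenation of $N/\ell$ independent runs, each distributed as $(Z_1,\dots,Z_\ell)$ under $\bar P$. A superscript $\circ$ indicates that $\chi$ is replaced by the identity. We compare these vectors in three stages.

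(i) *Truncation.* Suppose that the $Z_i$ and the $Z_iZ_{i+1}$ are bounded in $L^6$. Then $[Q-Q^\circ]_2\le CN^{-1/2}$. The difference $N(\kappa_{ij}-\kappa_{ij}^\circ)$ is a sum of cumulants with one entry $Q-Q^\circ$ and other entries of total weight at most $3$. Lemma 3.3(c) bounds it by $CN^{1/2}$.

This applies under $\bar P$, by (18). It also applies to the resamples, with $O_P(1)$ constants. Indeed $\hat\mu-\mu(f)=U/\sum L_i=O_P(N^{-1/2})$, so that $|\hat Z_i|\le|Z_i|+L_i$ for all $i$ with probability tending to one, and (18) bounds the empirical moments in probability. Thus
$$\kappa-\kappa^\circ=O(N^{-1/2}),\qquad\kappa^*(\ell)-\kappa^{*\circ}(\ell)=O_P(N^{-1/2}).\tag{20}$$

(ii) *Sampling error.* For independent runs, only $O(N)$ terms in the multilinear expansion of a cumulant are nonzero. An untruncated $\kappa_{ij}$ of weight $w$ is therefore a polynomial, with bounded degree and coefficients, in the mixed moments of degree at most $w$ of one run.

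A monomial of degree $w$ is bounded in $L^e$, where $e=\min(2,6/w)$. Truncate it at $N^{1/e}$. Bound the excess in $L^1$, and the variance of the truncated average by Lemma 3.3. This shows that its empirical mean has error $O_P(N^{1/e-1})$. Replacing $Z_i$ by $\hat Z_i$ adds $O_P(N^{-1/2})$. Hence
$$\kappa^{*\circ}_{ij}(\ell)-\kappa^\circ_{ij}(\ell)=O_P(a_{i+2j}),\qquad a_2=a_3=N^{-1/2},\quad a_4=N^{-1/3},\quad a_5=N^{-1/6}.\tag{21}$$

(iii) *Broken links.* We claim that there is a vector $\mathbf b=O(\varepsilon)$, *independent of $\ell\in\mathcal L$*, such that
$$\kappa^\circ(\ell)=\kappa^\circ+\mathbf b/\ell+O(1/N).\tag{22}$$
Expand $N\kappa_{ij}^\circ$ and $N\kappa^\circ_{ij}(\ell)$ into cumulants of variables $Z_h$, $Z_h^2$ and $2Z_hZ_{h+1}$. Each term involves at most five indices.

Suppose that these indices do not form an interval, and that their longest hole has $g\ge1$ elements. Under both laws the pseudo-blocks are $C\varepsilon$-coupled, the second law having $k_j=1$ at run boundaries. As in Lemma 3.3(c), the term is $O((C\varepsilon)^{rg})$. Such terms total $O(N\varepsilon^r)=O(1)$.

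An interval of at most five indices straddles at most one run boundary, because $\ell\ge4$. If it straddles none, the term is the same under both laws. If it straddles one, the two values differ by $O(\varepsilon)$, by Lemma 3.3(b). By stationarity, this difference depends only on the position of the variables relative to the boundary, and not on $\ell$. Each of the $N/\ell-1$ boundaries therefore contributes the same amount $\mathbf b$. This proves (22).

*Step 4: the bootstrap tails.* The resampled runs are i.i.d., so (A1) holds with $k=1$. Their sixth moment is $O_P(1)$, and $E^*U^*=0$ because $\sum\hat Z_i=0$. By (18) and Step 3, both $E^*Q^*/N$ and $E^*V^*/N$ equal $\bar EZ_1^2+o_P(1)$. This gives (A2).

For (A3), consider the empirical characteristic function of the run sums of the $Z_i$. At each $t$ its variance is $O(1/N)$, and its Lipschitz constant is $O_P(1)$. Apply Chebyshev's inequality on a grid of mesh $N^{-1/4}$ in $[-\sqrt N,\sqrt N]$, which has $O(N^{3/4})$ points. This shows that the function is uniformly within $o_P(1)$ of its expectation on that interval. Replacing $Z_i$ by $\hat Z_i$ changes it by at most $|t|\,O_P(N^{-1/2})$, which is $O_P(1)/M$ for $|t|\le\sqrt N/M$.

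By Lemma 3.5(d), conditions (A1)–(A3) therefore hold for every $\ell\in\mathcal L$ with probability arbitrarily close to one, once $M$ and $n$ are large. Proposition 3.4 gives, uniformly in $0\le x\le n^{1/3}$,
$$\log\hat G^+(x)=\log\Psi(x)+\sum_\ell w_\ell\,\mathcal C_N(x,\kappa^*(\ell))+O_P\big((1+x)^3/n\big).\tag{23}$$

*Step 5: extrapolation.* Let $g$ be one of $\gamma,\gamma',\gamma_4,\gamma_5$, viewed as a function of the cumulant vector. It is smooth where $\sigma,\omega>0$, and it involves only weights at most $w=3,3,4,5$ respectively. Taylor's formula and (2) give
$$\sum_\ell w_\ell\,g(\kappa^\circ+\mathbf b/\ell)=g(\kappa^\circ)+O(\varepsilon^r).$$
By (20)–(22), it follows that $\sum_\ell w_\ell\,g(\kappa^*(\ell))=g(\kappa)+O_P(a_w)$.

Now $\mathcal C_N$ is linear in these four coefficients, and $\psi(x)/\Psi(x)\asymp1+x$. Subtracting (19) from (23), we obtain, uniformly in $0\le x\le n^{1/3}$,
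$$\Big|\log\frac{\hat G^+(x)}{G^+(x)}\Big|\le O_P(1)\Big\{\frac{(1+x)^3}{n}+\frac{x^4}{n^{4/3}}+\frac{x^5}{n^{5/3}}\Big\}\le O_P(1)\,\frac{(1+x)^3}n .$$
Since $(1+x)^3/n\le8$, this proves (3).

By (19), $G^\pm(x)\le Ce^{-x^2/4}$ on $[0,n^{1/3}]$. So (3) gives $\sup|\hat G^\pm-G^\pm|=O_P(1/n)$ on this interval, and the mass beyond it is $O(1/n)$. The main term of (19) is continuous, so the left limits of $G^\pm$ at $x>0$ obey the same expansion. This proves (4). ■

### 3.6 Proof of Theorem 3.2

Under $P_\vartheta$ the cuts are independent Bernoulli$(1/2)$ variables, independent of $X$. The groups are thus exactly i.i.d., and $N$ is deterministic. The proofs of (19) and of the first part of (20) apply with $k=1$, with constants uniform in $0\le\vartheta\le1/2$. Hence (19) also holds with $\kappa^\circ$ in place of $\kappa$.

The variable $Z_1$ is a sum of $L_1$ copies of $X_1$, with $L_1$ independent of the summands and $EL_1=2r$. Also $E_\vartheta X_1=0$, $E_\vartheta X_1^2=1/3$ and $E_\vartheta X_1^3=2\vartheta/35$. Therefore
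$$\kappa^\circ_{20}=\kappa^\circ_{01}=2r/3,\qquad\kappa^\circ_{30}=\kappa^\circ_{11}=4r\vartheta/35 .$$
The other entries of $\kappa^\circ$ are polynomials in $\vartheta$ of bounded degree and coefficients. For a constant $c_r>0$ we thus have
$$\log\frac{G_0^+(x)}{G^+_\vartheta(x)}=c_r\vartheta\,\frac{\psi(x)}{\Psi(x)}\,\frac{2x^2+1}{\sqrt N}+O\Big(\frac{\vartheta x^4}n\Big)+O\Big(\frac{(1+x)^3}n\Big).$$
For $x\le n^{1/3}$ the second term is negligible compared with the first. With $\vartheta=K/\sqrt n$ and $n$ large, the right side is at least $(cK-C)(1+x)^3/n$, where $c$ and $C$ do not depend on $K$. Choose $K$ with $cK-C>2D$.

Let $\mathcal E_0$ and $\mathcal E_1$ be the events in the statement for $\vartheta=0$ and $\vartheta=K/\sqrt n$. By the triangle inequality, $\mathcal E_1^c\subset\mathcal E_0$. The likelihood ratio has second moment $(1+K^2/(7n))^{n+1}\le e^{K^2}$ under $P_0$. The Cauchy–Schwarz inequality gives
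$$1-P_{K/\sqrt n}(\mathcal E_1)\le e^{K^2/2}P_0(\mathcal E_0)^{1/2}.$$
So the larger of the two probabilities is bounded away from zero, as in Le Cam's two-point method. ■

## 4 Choice of the tuning parameters

The accuracy of the pilot determines how large $r$ must be, but it does not affect the order of the error in Theorem 3.1. There is thus no rate to balance in choosing $m$, and any $r$ larger than necessary gives the same order. The constants do depend on $r$. The run lengths stay fixed as $n$ grows.

In the example of Bertail & Clémençon (2004), where $\alpha_m=m^{-1/2}\log m$ and $m\approx n^{2/3}$, one may take $r=4$. The run lengths are then $4,8,16,32$, with weights $-1/21,\ 14/21,\ -56/21,\ 64/21$.

Confidence sets are obtained by computing $T$ at each candidate value of $\mu(f)$ and comparing it with critical values read from $\hat G^\pm$. The resampling does not depend on the candidate value. The results concern exact bootstrap probabilities. Monte Carlo error, which matters in the far tails, is not included.

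## References

[1] Bertail, P., Clémençon, S. (2004). Approximate regenerative block-bootstrap for Markov chains. *COMPSTAT 2004*.

[2] Bertail, P., Clémençon, S. (2006). Regenerative block bootstrap for Markov chains. *Bernoulli*, **12**, 689-712.

[3] Bertail, P., Politis, D.N. (2001). Extrapolation of subsampling distribution estimators: the i.i.d. and strong mixing cases. *Canadian J. Statist.*, **29**, 667-680.

[4] Bickel, P.J., Yahav, J.A. (1988). Richardson extrapolation and the bootstrap. *J. Amer. Statist. Assoc.*, **83**, 387-393.

[5] Carlstein, E. (1986). The use of subseries values for estimating the variance of a general statistic from a stationary sequence. *Ann. Statist.*, **14**, 1171-1179.

[6] Chen, X., Shao, Q.-M., Wu, W.B., Xu, L. (2016). Self-normalized Cramér-type moderate deviations under dependence. *Ann. Statist.*, **44**, 1593-1617.

[7] Choi, K., Ciołek, G. (2025). Wild regenerative block bootstrap for Harris recurrent Markov chains. arXiv:2510.17648.

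[8] Datta, S., McCormick, W.P. (1993). Regeneration-based bootstrap for Markov chains. *Canadian J. Statist.*, **21**, 181-193.

[9] Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

[10] Gao, L., Shao, Q.-M., Shi, J. (2022). Refined Cramér-type moderate deviation theorems for general self-normalized sums with applications to dependent random variables and winsorized mean. *Ann. Statist.*, **50**, 673-697.

[11] Götze, F., Künsch, H.R. (1996). Second order correctness of the blockwise bootstrap for stationary observations. *Ann. Statist.*, **24**, 1914-1933.

[12] Hall, P. (1990). On the relative performance of bootstrap and Edgeworth approximations of a distribution function. *J. Multivariate Anal.*, **35**, 108-129.

[13] Hall, P., Horowitz, J.L. (1996). Bootstrap critical values for tests based on generalized-method-of-moments estimators. *Econometrica*, **64**, 891-916.

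[14] Horowitz, J.L. (2003). Bootstrap methods for Markov processes. *Econometrica*, **71**, 1049-1082.

[15] Jing, B.-Y. (1997). On the relative performance of the block bootstrap for dependent data. *Comm. Statist. Theory Methods*, **26**, 1313-1328.

[16] Jing, B.-Y., Feuerverger, A., Robinson, J. (1994). On the bootstrap saddlepoint approximations. *Biometrika*, **81**, 211-215.

[17] Jing, B.-Y., Shao, Q.-M., Wang, Q. (2003). Self-normalized Cramér-type large deviations for independent random variables. *Ann. Probab.*, **31**, 2167-2215.

[18] Liu, W., Shao, Q.-M. (2014). Phase transition and regularized bootstrap in large-scale t-tests with false discovery rate control. *Ann. Statist.*, **42**, 2003-2025.

[19] Meyn, S.P., Tweedie, R.L. (1996). *Markov Chains and Stochastic Stability*. Springer.

[20] Nagaev, S.V. (1957). Some limit theorems for stationary Markov chains. *Theory Probab. Appl.*, **2**, 378-406.

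[21] Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete*, **43**, 309-318.

[22] Shao, Q.-M. (1999). A Cramér type large deviation result for Student's t-statistic. *J. Theoret. Probab.*, **12**, 385-398.

[23] *Optimal self-normalized Cramér-type moderate deviation principles, improved optimal transport and weak dependence*. Preprint, arXiv:2612.11846.

[24] *A Cramér-type moderate deviation theorem for self-normalized sums of locally dependent random variables*. Preprint, arXiv:2612.42161.
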